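# Which Constraints Can Be Enforced Privately? A Characterization for Multi-Agent Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that minimize a sum of private convex objectives subject to an arbitrary convex constraint on their joint state. We determine which constraints allow both the optimization error and the budget of pure differential privacy to vanish as $N$ grows. This happens if and only if the constraint is approximately determined by $e^{o(N)}$ population averages. An equivalent condition is that an explicit Gaussian width of the projection onto the feasible set vanishes. If $e^{\kappa}$ averages are needed, the optimal budget is of order $\kappa/N$ with a trusted cloud computer and $\sqrt{\kappa/N}$ with an untrusted one, up to polynomial changes in the accuracy and an additive $\ln N$ in $\kappa$. The lower bounds hold for all mechanisms, and the upper bounds are attained by a broadcast algorithm in which objectives never leave the agents. For linear equality constraints the criterion is that almost all leverage scores are close to $0$ or $1$. Finally, we show that further constraints become enforceable when the cloud is trusted and $\delta>0$, although neither allowance suffices alone.

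## I. Introduction

Agents that share a power grid, a communication network or a workspace must choose states that satisfy joint constraints. Each agent's choice reveals its preferences, and the constraints pass this information on to the other agents. Differential privacy [3] limits such disclosure, and it is natural to ask which constraints are compatible with it.

Hale and Egerstedt [1], [2] studied this setting for nonlinear, nonseparable convex constraints. Their agents communicate through a trusted cloud computer that adds noise to its messages. They proved convergence and identified a trade-off between privacy and the speed of convergence. Their guarantee covers state trajectories at a bounded $\ell_p$ distance from one another. Changing an agent's objective typically changes the limit of its trajectory, so the two trajectories are infinitely far apart. Protecting the objective itself is a stronger demand, and it conflicts with exact convergence in message-perturbing algorithms [4]. One can still hope that the error becomes negligible in a large network.

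This hope has been confirmed for several classes of problems under joint differential privacy [5]. Hsu, Huang, Roth and Wu [6] solve programs whose constraints are sums over agents. Huang and Zhu [7] give nearly matching bounds for packing programs, and online allocation is treated in [9]. Cummings, Kearns, Roth and Wu [8] treat games that depend on a vector of population averages. In [10] it is shown that a short coordinating broadcast can be made private. In other settings, jointly private mechanisms can outperform every private broadcast [11].

These results on constrained optimization assume additive structure, and their lower bounds concern particular families of instances. To our knowledge, no necessary and sufficient condition was known for a given convex constraint of the generality considered in [1].

In this paper we give such a condition by proving that additive structure is necessary. Suppose that any mechanism solves the problem accurately with a small pure privacy budget. We show that membership in the feasible set is then approximately determined by a small family of population averages, however the constraint was originally written. Conversely, such a family yields a private algorithm, even without a trusted cloud. Theorem 3 states the resulting equivalence and the optimal budgets.

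The new part of the argument is the necessity direction. Several ingredients come from earlier work.

- The algorithm combines multiplicative weights [8], [12] with private selection of a short signal [10], [13].
- The conditioning step in Lemma 4 is adapted from correlation rounding and information-theoretic de Finetti theorems [14], [15].
- The $\epsilon^2$ scaling in Lemma 3 is familiar from local privacy [16].
- Lemma 5 is related to Leontief's separability theorem [20] and to the theory of functions whose gradients lie in a set of small entropy or Gaussian width [17]–[19]. Here the set of gradients may be large, because each agent's component can depend arbitrarily on its own state.

Section II formulates the optimization problem. Section III defines privacy, introduces two measures of coupling, and gives the algorithm. Section IV proves the characterization, Section V applies it to examples, and Section VI concludes.

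## II. Optimization Problem Formulation

### A. Problem Overview

Agent $i\in I=\{1,\dots,N\}$ has a state $x_i\in Q=[0,1]^n$, and the ensemble state lies in $X=Q^N$. We use the normalized inner products

$$a\cdot a'=\frac1n\sum_{l=1}^n a_la'_l,\qquad \langle x,y\rangle=\frac1N\sum_{i=1}^N x_i\cdot y_i,$$

with norms $|\cdot|$ and $\|\cdot\|$. Both $Q$ and $X$ then have diameter $1$.

**Assumption 1.** Each objective $f_i:Q\to\mathbb R$ is convex and $1$-Lipschitz. △

**Assumption 2.** The feasible set $C=\{x\in X:g(x)\le0\}$ is nonempty, closed and convex. △

The objectives are sensitive and $C$ is public. We do not require smoothness, separability, Slater's condition, or any bound on the number of constraints. The agents wish to solve the following problem.

**Problem 0** *(No privacy requirement).* Minimize $f(x)=\frac1N\sum_i f_i(x_i)$ subject to $x\in C$. ◊

Let $f^*$ be the optimal value, $\Pi$ the projection onto $C$, and $d(x)=\|x-\Pi x\|$.

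**Lemma 1.** For all $x,z\in X$,
$$\|x-\Pi z\|^2\le\|x-z\|^2-d(z)^2+2d(x).$$

*Proof:* Expanding the square gives $\|x-\Pi z\|^2=\|x-z\|^2-d(z)^2+2\langle z-\Pi z,x-\Pi z\rangle$. Since $\langle z-\Pi z,\Pi x-\Pi z\rangle\le0$, the last inner product is at most $d(z)d(x)\le d(x)$. ∎

Throughout, $K$ denotes an absolute constant that may change between occurrences. For the grid $\Gamma=\{0,1/r,\dots,1\}^n$, we write $[\cdot]$ for rounding each agent's state to a nearest grid point. Thus $\|[x]-x\|\le1/(2r)$ on $X$. For $B\subset I$, the vector $x_B$ consists of the blocks of $x$ indexed by $B$, padded with zeros when it appears in an inner product.

### B. Communications

A *mechanism* is any randomized map from $(f_1,\dots,f_N)$ to a state $\hat x\in X$. This models a trusted cloud that may see all the data and send a separate message to every agent.

A *local protocol* models an untrusted cloud. The parties exchange finitely many public messages from finite alphabets, and they may use public random numbers. Each agent's messages and final state depend only on its own objective, its own coins and the public history. The cloud has no private input. The public transcript $\pi$ therefore has a density of the form

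$$q_0(\pi)\prod_i q_i(\pi\mid f_i).\tag{1}$$

Given $\pi$, the conditional law of $\hat x_B$ depends only on the objectives of the agents in $B$.

## III. Private Optimization

### A. Differentially Private Mechanisms

Two laws $P,P'$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and the same holds with $P$ and $P'$ exchanged.

**Definition 1.** A mechanism is *$(\epsilon,\delta)$-jointly private* if, for each $i$, the laws of $\hat x_{I\setminus\{i\}}$ before and after any change of $f_i$ are $(\epsilon,\delta)$-close. A local protocol is *$(\epsilon,\delta)$-locally private* if the same holds for the laws of its transcript. We omit $\delta$ when it is zero. ◊

### B. Private Optimization Problem Statement

A mechanism is *$\alpha$-accurate* if, for all objectives satisfying Assumption 1,
$$\mathbb E\,d(\hat x)\le\alpha\qquad\text{and}\qquad\mathbb E f(\hat x)\le f^*+\alpha .$$

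**Problem 1** *(Private optimization).* Given $C$, determine how small $\epsilon$ can be for an accurate mechanism that is jointly private, or for one that is locally private. ◊

### C. Two Measures of Coupling

An *aggregate of dimension $m$* is a map $\sigma(x)=\frac1N\sum_i\sigma_i(x_i)\in\mathbb R^m$ in which every component $\sigma_{ij}:Q\to\mathbb R$ is $1$-Lipschitz and vanishes at $0$. Define
$$\Delta(p)=\min_{y\in C}\|p-\sigma(y)\|_\infty .$$

**Definition 2.** An aggregate is an *$(\alpha,\beta)$-aggregate for $C$* if, for all $x\in X$,
$$\Delta(\sigma(x))\le\beta\quad\Longrightarrow\quad d(x)\le\alpha .$$
The *aggregation entropy* is $\kappa(\alpha,\beta)=\ln(2m)$, where $m\ge1$ is the least dimension of such an aggregate. It is infinite if none exists. ◊

In other words, the constraint $\Delta(\sigma(x))\le\beta$ involves only $m$ averages, and it describes $C$ to within distance $\alpha$.

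The $2^{nN}$ components $\langle s,x\rangle$, with $s\in\{\pm1\}^{nN}$, satisfy $\max_s\langle s,x-y\rangle\ge\|x-y\|^2$. Hence every constraint obeys

$$\kappa(\alpha,\beta)\le 2nN\qquad\text{for }\beta\le\alpha^2.\tag{2}$$

The second measure needs no search over representations. Let $\xi\in\mathbb R^{nN}$ have independent standard Gaussian entries.

**Definition 3.** The *interaction width* of $C$ is
$$w(C)=\sup_{B\subset I}\ \sup_{a\in Q^B}\ \mathbb E\sup_{z\in X:\ z_B=a}\langle\xi_B,\Pi z\rangle .\qquad ◊$$

It measures how well the agents outside a group can steer the group's projected states toward a random pattern.

### D. Optimizing with a Private Broadcast

Fix $0<\beta\le\alpha\le1$ and an $(\alpha,\beta)$-aggregate $\sigma$ of dimension $m$. Put $b=\beta/5$ and use the grid with $r=\lceil1/b\rceil$. An agent holding a point $u_i\in\Gamma$ forms the tests
$$h_{i,0}(a)=|a-u_i|^2,\qquad h_{i,\pm j}(a)=\pm\sigma_{ij}(a),\quad 1\le j\le m.$$

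A *signal* is a word $s=(j_1,\dots,j_l)$ over $\{0,\pm1,\dots,\pm m\}$ with $0\le l\le2b^{-2}\ln|\Gamma|$. Let $\mathcal S$ be the set of signals. Each signal defines a distribution on $\Gamma$ by
$$\nu_i^s(a)\propto\exp\Big(-b\sum_{t=1}^l h_{i,j_t}(a)\Big).$$

Each agent has an independent public seed, uniform on $[0,1]$. Let $\phi_i^s(u_i)$ be the sample from $\nu_i^s$ obtained by inverting its distribution function at that seed, for a fixed ordering of $\Gamma$. Write $\phi^s(u)=(\phi^s_i(u_i))_{i\in I}$.

**Algorithm 1.** Set $T=\lceil\alpha^{-1/2}\rceil$, $\eta=\alpha^{1/4}$, $\epsilon_0=\epsilon/T$ and $x(0)=0$. For $k=0,\dots,T-1$, draw fresh seeds and do the following.

1. Agent $i$ computes $z_i(k)=\arg\min_{a\in Q}\{f_i(a)+|a-x_i(k)|^2/(2\eta)\}$ and $u_i=[z_i(k)]$.
2. The cloud broadcasts a signal $s$, chosen by one of the two rules below.
3. Agent $i$ sets $x_i(k+1)=\phi_i^s(u_i)$.

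Output $\hat x=\frac1T\sum_kz(k)$. ◊

*Trusted cloud.* The agents report $u$. The cloud draws $s$ with probability proportional to $\exp(-\epsilon_0Nq(s)/4)$, where
$$q(s)=\max\big\{\|\phi^s(u)-u\|^2-d(u)^2,\ \Delta(\sigma(\phi^s(u)))\big\}.$$

*Untrusted cloud.* Agent $i$ publishes independent signs $\chi_{i,a}\in\{\pm1\}$, one for each $a\in\Gamma$. Their means are $\lambda\mathbf 1\{a=u_i\}$, where $\lambda=\tanh(\epsilon_0/2)$. Any average $\frac1N\sum_i\psi_i(u_i)$ then has the unbiased estimate $\frac1{N\lambda}\sum_{i,a}\psi_i(a)\chi_{i,a}$.

The cloud estimates $\|\phi^s(u)-u\|^2$ and $\sigma(\phi^s(u))$ in this way for every $s$. It keeps the signals whose estimated aggregate has $\Delta\le4b$, and broadcasts one with the least estimated squared distance. If no signal is kept, it broadcasts the empty word.

## IV. Accuracy of Private Optimization

We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ and the following standard facts [21].

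- *Hoeffding's inequality.* An average $S$ of $N$ independent variables in $[-A,A]$ satisfies $\mathbb P(S-\mathbb ES>t)\le e^{-Nt^2/(2A^2)}$. For $M$ such averages, $\mathbb E\max_j(S_j-\mathbb ES_j)\le A\sqrt{2\ln M/N}$. The latter bound also holds for centered Gaussians of variance at most $A^2/N$.
- *Sudakov's inequality.* A bounded set $U$ with $\mathbb E\sup_{u\in U}\sum_l\xi_lu_l\le W$ can be covered by $\exp(KW^2/\rho^2)$ balls of ordinary Euclidean radius $\rho$.
- *A bound on mutual information.* For every law $R$, we have $\mathcal I(Z;Y)\le\max_z\mathrm{KL}(\mathrm{Law}(Y\mid Z=z)\,\|\,R)$.

### A. An Aggregate Is Sufficient

**Lemma 2.** Fix $u\in\Gamma^N$. With probability at least $1-(2m+1)e^{-b^2N/2}$ over the seeds, some $s\in\mathcal S$ has $q(s)\le3b$.

*Proof:* Let $y=[\Pi u]$ and $h_j(x)=\frac1N\sum_ih_{i,j}(x_i)$. Consider the potential $-\frac1N\sum_i\ln\nu_i^s(y_i)$. It is nonnegative, and it equals $\ln|\Gamma|$ for the empty word. By Hoeffding's lemma, appending the letter $j$ changes it by at most
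$$b\,h_j(y)-b\,\mathbb E_{\nu^s}h_j+b^2/2,$$
where $\nu^s$ is the product of the $\nu_i^s$.

As long as some $j$ has $\mathbb E_{\nu^s}h_j>h_j(y)+b$, append that letter. Each step lowers the potential by more than $b^2/2$, so the process stops at a word $s\in\mathcal S$. This word does not depend on the seeds.

With the stated probability, $h_j(\phi^s(u))\le h_j(y)+2b$ for all $j$. Rounding gives $h_j(y)\le h_j(\Pi u)+b$. The letter $0$ now bounds the first entry of $q(s)$, and the other letters bound the second. ∎

**Theorem 1.** Let $0<\beta\le\alpha\le1$, $0<\epsilon\le1$ and $\kappa=\kappa(\alpha,\beta)$. Run Algorithm 1 with an aggregate of least dimension.

(a) With a trusted cloud it is $\epsilon$-jointly private. It is $5\alpha^{1/4}$-accurate if $N\epsilon\ge Kn\beta^{-4}\kappa$.

(b) With an untrusted cloud it is $\epsilon$-locally private. It is $5\alpha^{1/4}$-accurate if $N\epsilon^2\ge Kn(7/\beta)^{n+6}\kappa$.

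*Proof:* **Privacy.** Changing $u_i$ changes each of $\|\phi^s(u)-u\|^2$, $d(u)^2$ and $\Delta(\sigma(\phi^s(u)))$ by at most $1/N$. It therefore changes $q$ by at most $2/N$, and the trusted rule is $\epsilon_0$-differentially private. Under the untrusted rule, the likelihood ratio of agent $i$'s signs is at most $(1+\lambda)/(1-\lambda)=e^{\epsilon_0}$.

Given the public history, the other agents' reports do not depend on $f_i$. Multiplying likelihood ratios over the $T$ rounds shows that the public history is $\epsilon$-differentially private. This remains true if agent $i$'s whole trajectory is replaced arbitrarily. Each $\hat x_j$ is a function of that history and $f_j$, which proves both privacy claims.

**One round.** We have
$$\ln|\mathcal S|\le Kn\beta^{-2}\ln(2/\beta)\,\kappa,\qquad|\Gamma|\le(7/\beta)^n,\qquad\epsilon_0\ge\epsilon\sqrt\beta/2,\qquad\lambda\ge\epsilon_0/3.$$
Under either hypothesis, the event of Lemma 2 fails with probability at most $\beta$.

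The trusted rule selects $s$ with $q(s)>\min q+2b$ with probability at most $|\mathcal S|e^{-\epsilon_0Nb/2}\le\beta$.

Under the untrusted rule, Hoeffding's inequality applies to the $N|\Gamma|$ independent signs. Some estimate errs by more than $b$ with probability at most
$$2(m+1)|\mathcal S|\exp\big(-b^2\lambda^2N/(2|\Gamma|)\big)\le\beta.$$
If no estimate does, the signal from Lemma 2 is kept, and the selected signal has $q(s)\le5b$.

In both cases, therefore, $q(s)\le\beta$ with probability at least $1-2\beta$. On this event $d(x(k+1))\le\alpha$, and Lemma 1 gives $\|x(k+1)-\Pi u\|^2\le3\alpha$. Hence the error $e_k=\|x(k+1)-\Pi z(k)\|$ satisfies
$$\mathbb Ee_k\le\sqrt{3\alpha}+2\beta+b/2\le4\sqrt\alpha .$$

**All rounds.** Let $x^*$ be optimal. The proximal step and the projection satisfy
$$\|z(k)-x^*\|^2\le\|x(k)-x^*\|^2-2\eta\big(f(z(k))-f^*\big),$$
$$\|\Pi z(k)-x^*\|^2\le\|z(k)-x^*\|^2-d(z(k))^2.$$
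Since $X$ has diameter $1$, we also have $\|x(k+1)-x^*\|^2\le\|\Pi z(k)-x^*\|^2+2e_k$. Summing over $k$ and using the convexity of $f$ and $d^2$ gives

$$\mathbb E\big[2\eta(f(\hat x)-f^*)+d(\hat x)^2\big]\le1/T+8\sqrt\alpha\le9\sqrt\alpha.\tag{3}$$

Thus $\mathbb Ef(\hat x)-f^*\le4.5\eta$. Since $f^*-f(\hat x)\le d(\hat x)$, the number $D=\mathbb Ed(\hat x)$ obeys $D^2-2\eta D\le9\eta^2$. Hence $D\le5\eta$. ∎

The algorithm also accommodates private closed convex sets $X_i\subset Q$, as in [1], provided that the problem remains feasible. Restrict Step 1 to $X_i$ and take $\eta=\alpha^{1/3}$. Then (3), together with $f^*-f(\hat x)\le1$, gives accuracy $5\alpha^{1/6}$.

### B. An Aggregate Is Necessary

The proof has three steps. A private mechanism computes $\Pi$ while leaking little information. This forces $\Pi$ to be approximable by a small set of decentralized maps. Integrating these maps along a random path then produces an aggregate.

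Fix $\gamma\in(0,1)$ and use the grid with $r=\lceil1/\gamma\rceil$. A *channel* is a randomized map $z\mapsto Y$ from $\Gamma^N$ to itself. It has *error* $\gamma$ if $\mathbb E\|Y-\Pi z\|^2\le\gamma^2$ for every $z$. It has *leakage* $\Lambda$ if
$$\mathcal I(Z;Y_B\mid Z_B)\le\Lambda$$
for every $B\subset I$ and every law of the input $Z$.

**Lemma 3.** There is a channel with error $\gamma$ and leakage $\Lambda$ in each of the following cases.

(a) A $(\gamma^2/16)$-accurate, $\epsilon$-jointly private mechanism exists, and $\Lambda=N\epsilon$.

(b) A $(\gamma^2/16)$-accurate, $(\epsilon,\delta)$-locally private protocol exists with $\epsilon\le1$ and $\delta\le1/(4N^3)$, and $\Lambda=20(N\epsilon^2+1)+\ln(2|\Gamma|)$.

(c) $\Lambda=KnNw(C)/\gamma$, with no further hypothesis.

*Proof:* In cases (a) and (b), run the mechanism with $f_i(a)=\frac12|a-z_i|^2$ and put $Y=[\hat x]$. Here $f^*=d(z)^2/2$, so Lemma 1 gives $\mathbb E\|\hat x-\Pi z\|^2\le\gamma^2/4$. Rounding adds at most $\gamma/2$ to the norm, and the error is at most $\gamma$.

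To bound the leakage, fix $B$ and the value of $z_B$. Let $z'$ be one fixed input with $z'_B=z_B$.

*Case (a).* Pass from $z$ to $z'$ one agent at a time. Every changed agent lies outside $B$, so the laws of $Y_B$ under $z$ and $z'$ are $(N\epsilon,0)$-close. Their divergence is at most $N\epsilon$.

*Case (b).* By increasing $\epsilon$ if necessary, assume $N\epsilon^2\ge1$. It then suffices to prove the bound $20N\epsilon^2+\ln(2|\Gamma|)$.

Let $P$ and $P'$ be the transcript densities under $z$ and $z'$. Let $P^i$ be the density when only $z_i$ is replaced by $z_i'$. By (1), the variables $\ell_i=\ln(P/P^i)$ satisfy $\sum_i\ell_i=\ln(P/P')$, $P$-almost surely. Let $\bar\ell_i$ be $\ell_i$ clipped to $[-2\epsilon,2\epsilon]$. Privacy gives
$$P(\ell_i>2\epsilon)\le\frac{\delta}{1-e^{-\epsilon}}\le\frac{2\delta}\epsilon,\qquad\mathbb E_Pe^{-\bar\ell_i}\ge\int\min(P^i,e^{2\epsilon}P)\ge1-\delta .$$
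Since $t\le1-e^{-t}+2t^2$ for $|t|\le2$, it follows that $\mathbb E_P\bar\ell_i\le\delta+8\epsilon^2$.

Let $A$ be the event that $\ell_i\le2\epsilon$ for all $i$. Its complement has probability $\zeta\le2N\delta/\epsilon\le1/(2N)$. On $A$ we have $\ell_i\le\bar\ell_i$, so
$$\mathrm{KL}\big(P(\cdot\mid A)\,\|\,P'\big)\le\frac{N(\delta+8\epsilon^2)+2\epsilon N\zeta}{1-\zeta}+\ln\frac1{1-\zeta}\le20N\epsilon^2 .$$

The variable $Y_B$ is generated from the transcript by the same kernel under $z$ and $z'$. Its law under $z$ is therefore a mixture $(1-\zeta)\mu+\zeta\mu''$ with $\mathrm{KL}(\mu\|\mu')\le20N\epsilon^2$, where $\mu'$ is its law under $z'$.

Take as reference law the average of $\mu'$ and the uniform law on $\Gamma^B$. By convexity, the divergence from this reference is at most $20N\epsilon^2+\ln2+\zeta N\ln|\Gamma|$, as required.

*Case (c).* Put $Y=[\Pi z+\gamma\xi/2]$, which has error at most $\gamma$. With $z_B$ fixed, the set of vectors $(\Pi z)_B$ has unnormalized Gaussian width at most $W=nNw(C)$. If $W=0$, this set is a point and nothing leaks.

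Otherwise, cover the set with balls of radius $\rho$ by Sudakov's inequality. Before rounding, compare with the uniform mixture of Gaussians of covariance $(\gamma/2)^2\mathrm{Id}$ placed at the centers of the balls. The divergence is at most $KW^2/\rho^2+2\rho^2/\gamma^2$. Take $\rho^2=\gamma W$. ∎

A map $\phi:X\to X$ is *decentralized* if it has the form $\phi(z)=(\phi_i(z_i))_{i\in I}$ with each $\phi_i$ measurable. A finite set $\Phi$ of such maps is a *dictionary with error $\gamma$* if every $z\in X$ has some $\phi\in\Phi$ with $\|\phi(z)-\Pi z\|\le\gamma$.

**Lemma 4.** If there is a channel with error $\gamma$ and leakage $\Lambda$, then there is a dictionary $\Phi$ with error $3\gamma$ and
$$\ln|\Phi|\le2\gamma^{-2}\Lambda\ln|\Gamma|+\ln(1+N\log_2|\Gamma|).$$

*Proof:* Let $Z$ be uniform on a nonempty set $U\subset\Gamma^N$, and put $k=\lfloor\Lambda/\gamma^2\rfloor+1$. For any tuple $(i_1,\dots,i_k)\in I^k$ with underlying set $B$, the chain rule gives
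$$\sum_{j=1}^k\mathcal I(Z;Y_{i_j}\mid Z_B,Y_{i_1},\dots,Y_{i_{j-1}})=\mathcal I(Z;Y_B\mid Z_B)\le\Lambda .$$

Average over all tuples and all $j$. We obtain a position $j$ and fixed indices $(i_l)_{l\ne j}$ such that the variable
$$S=\big((Z_{i_l})_{l\ne j},\ (Y_{i_l})_{l<j}\big)$$
satisfies
$$\frac1N\sum_i\mathcal I(Z;Y_i\mid Z_i,S)\le\frac\Lambda k\le\gamma^2 .$$
The same variable $S$ serves all agents, and it takes at most $|\Gamma|^{2(k-1)}$ values.

For each value $s$, define a decentralized map by
$$\phi_i^s(a)=\mathbb E\big[Y_i\mid Z_i=[a],\,S=s\big],$$
with the value $0$ if the conditioning event is null.

Since $Q$ has diameter $1$, the means of two laws on $Q$ differ by at most their total variation distance. Pinsker's inequality therefore gives
$$\mathbb E\big\|\mathbb E[Y\mid Z,S]-\phi^S(Z)\big\|^2\le\gamma^2/2 .$$
Jensen's inequality gives $\mathbb E\|\mathbb E[Y\mid Z,S]-\Pi Z\|^2\le\gamma^2$. Together these imply $\mathbb E\|\phi^S(Z)-\Pi Z\|^2\le3\gamma^2$.

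By Markov's inequality, at least half of the points $z\in U$ have $\min_s\|\phi^s(z)-\Pi z\|\le\sqrt6\,\gamma$. Add the maps $\phi^s$ to $\Phi$, remove those points from $U$, and repeat. Starting from $U=\Gamma^N$, this takes at most $1+N\log_2|\Gamma|$ rounds.

For general $z\in X$ we have $\phi(z)=\phi([z])$ and $\|\Pi z-\Pi[z]\|\le\gamma/2$. The total error is at most $3\gamma$. ∎

So far we know only that each agent needs to hear little from the others. The next lemma shows that a few averages also summarize the agents' effect on the constraint. It uses the fact that $z-\Pi z$ is a gradient. Put
$$\beta_\alpha=\frac{\alpha^4}{1089\,n}.$$

**Lemma 5.** Let $0<\alpha\le1$. If there is a dictionary $\Phi$ with error $\alpha^3/190$, then
$$\kappa(\alpha,\beta_\alpha)\le Kn\alpha^{-8}\ln(2|\Phi|).$$

*Proof:* Let $h=1/\lceil32/\alpha^2\rceil$. Then $\alpha^2/33\le h\le\alpha^2/32$. In particular, the dictionary has error at most $h^{3/2}$, and $\beta_\alpha\le h^2/n$.

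If $2\ln(2|\Phi|)>h^4N$, the claim follows from (2). We may therefore assume that

$$\sqrt{2\ln(2|\Phi|)/N}\le h^2.\tag{4}$$

Let $G=d^2/2$. This function is $C^1$ with gradient $v(z)=z-\Pi z$, and $|v_i(z)|\le1$ on $X$. For $\phi\in\Phi$, define
$$\Psi_i^\phi(a)=\int_0^1\big(\theta a-\phi_i(\theta a)\big)\cdot a\,d\theta\in[-1,1],\qquad\Psi^\phi(x)=\frac1N\sum_i\Psi_i^\phi(x_i).$$
We first show that, for all $x,y\in X$,

$$G(x)-G(y)\le\max_{\phi\in\Phi}|\Psi^\phi(x)-\Psi^\phi(y)|+11h.\tag{5}$$

Move agent $i$ from $y_i$ to $x_i$ through the origin, along the path
$$p_i(\theta)=\begin{cases}y_i,&\theta\le-1,\\-\theta y_i,&-1\le\theta\le0,\\\theta x_i,&0\le\theta\le1,\\x_i,&\theta\ge1.\end{cases}$$
The agents move at different times. Let $\tau_1,\dots,\tau_N$ be independent and uniform on $[0,1]$, and set $z_i(t)=p_i((t-\tau_i)/h)$. Then $z(-h)=y$ and $z(1+h)=x$, so
$$G(x)-G(y)=\int_{-h}^{1+h}\mathbb E\langle v(z(t)),\dot z(t)\rangle\,dt .$$

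We have $|\dot z_i(t)|\le h^{-1}\mathbf 1\{|t-\tau_i|\le h\}$, and the indicator has mean at most $2h$. Hence the integrand is at most $2$, and $\mathbb E\|\dot z(t)\|\le\sqrt{2/h}$. The times outside $[h,1-h]$ contribute at most $8h$.

Now fix $t\in[h,1-h]$. The dictionary gives
$$\langle v(z),\dot z\rangle\le\max_{\phi\in\Phi}\langle z-\phi(z),\dot z\rangle+h^{3/2}\|\dot z\|.$$
For fixed $\phi$, the inner product on the right is an average of $N$ independent terms in $[-1/h,1/h]$. After the substitution $\theta=(t-\tau_i)/h$, the mean of the $i$th term is
$$\int_{-1}^1\big(p_i(\theta)-\phi_i(p_i(\theta))\big)\cdot p_i'(\theta)\,d\theta=\Psi_i^\phi(x_i)-\Psi_i^\phi(y_i).$$
By Hoeffding's inequality and (4),
$$\mathbb E\langle v(z),\dot z\rangle\le\max_\phi|\Psi^\phi(x)-\Psi^\phi(y)|+h+\sqrt2\,h .$$
Integrating over $t$ proves (5).

It remains to make the functions $\Psi_i^\phi$ Lipschitz. Let $\bar\Psi_i^\phi$ be the piecewise multilinear interpolation of $\Psi_i^\phi$ on the grid of mesh $h$. Its partial derivatives are bounded by $2/h$, so it is $(2n/h)$-Lipschitz for $|\cdot|$. It vanishes at $0$. Let $\bar\Psi^\phi$ denote the corresponding average over agents.

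Round all coordinates of $x$ independently and without bias to adjacent points of this grid, and call the result $x'$. Then $\mathbb E\Psi^\phi(x')=\bar\Psi^\phi(x)$ and $|G(x')-G(x)|\le h$. By Hoeffding's inequality and (4),
$$\mathbb E\max_\phi|\Psi^\phi(x')-\bar\Psi^\phi(x)|\le h^2.$$
Round $y$ in the same way, apply (5) to the rounded pair, and take expectations. This gives
$$G(x)-G(y)\le\max_\phi|\bar\Psi^\phi(x)-\bar\Psi^\phi(y)|+14h .$$

Finally, $\sigma=\frac h{2n}(\bar\Psi^\phi)_{\phi\in\Phi}$ is an aggregate of dimension $|\Phi|$. If $y\in C$ and $\|\sigma(x)-\sigma(y)\|_\infty\le h^2/n$, then $G(x)\le16h$. Hence $d(x)\le\alpha$. ∎

**Theorem 2.** Let $0<\alpha\le1$, and let $\Theta$ be any one of the following:

(a) $N\epsilon$, if a $10^{-7}\alpha^6$-accurate, $\epsilon$-jointly private mechanism exists;

(b) $N\epsilon^2$, if a $10^{-7}\alpha^6$-accurate, $(\epsilon,\delta)$-locally private protocol exists with $\epsilon\le1$ and $\delta\le1/(4N^3)$;

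(c) $Nw(C)$.

Then
$$\kappa(\alpha,\beta_\alpha)\le Kn^3\alpha^{-18}(\Theta+\ln2N),\qquad w(C)\le\alpha+Kn\alpha^{-5}\sqrt{\frac{\Theta+\ln2N}N}.$$

*Proof:* Take $\gamma=\alpha^3/570$. Then $10^{-7}\alpha^6\le\gamma^2/16$ and $\ln|\Gamma|\le Kn\ln(2/\alpha)$. In each case, Lemmas 3 and 4 give a dictionary with error $\alpha^3/190$ and
$$\ln(2|\Phi|)\le Kn^2\alpha^{-10}(\Theta+\ln2N).$$
Lemma 5 gives the first bound.

For the second, suppose $z_B=a$. Then $(\Pi z)_B$ lies within distance $\alpha$ of one of the $|\Phi|$ fixed vectors $(\phi_i(a_i))_{i\in B}$. Hence $w(C)\le\alpha+\sqrt{2\ln|\Phi|/N}$. ∎

### C. The Trade-off Between Privacy and Coupling

We can now state the main result.

**Theorem 3.** Fix $n$. Let $C_N\subset Q^N$ be any sequence of nonempty closed convex sets, with aggregation entropies $\kappa_N$. The following are equivalent.

1. For all $\alpha,\epsilon>0$, an $\alpha$-accurate, $\epsilon$-jointly private mechanism exists for all large $N$.
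2. The same holds with $\epsilon$-locally private protocols.
3. The same holds with $(\epsilon,1/(4N^3))$-locally private protocols.
4. For every $\alpha>0$ there is $\beta>0$ with $\kappa_N(\alpha,\beta)=o(N)$.
5. $w(C_N)\to0$.

Moreover, let $\ln N\le\rho_N=o(N)$. The following are equivalent, with implied constants that may depend on the accuracy and on $n$.

- Every fixed accuracy is attainable under pure joint privacy with $\epsilon=O(\rho_N/N)$.
- Every fixed accuracy is attainable under pure local privacy with $\epsilon=O(\sqrt{\rho_N/N})$.
- For every $\alpha>0$ there is $\beta>0$ with $\kappa_N(\alpha,\beta)=O(\rho_N)$.

*Proof:* Decreasing $\beta$ preserves an $(\alpha,\beta)$-aggregate, so we may assume $\beta\le\alpha$. By Theorem 1, statement 4 implies statements 1 and 2. Clearly 2 implies 3.

If 1 or 3 holds, use the second bound of Theorem 2 and let $N\to\infty$, then $\epsilon\to0$, then $\alpha\to0$. This gives 5. Case (c) of Theorem 2 shows that 5 implies 4.

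For the statements about rates, Theorem 1 shows that the third implies the first two. Cases (a) and (b) of Theorem 2 give the converses. ∎

Under pure privacy, then, trusting the cloud does not change which constraints can be enforced. It improves the budget from $\sqrt{\kappa/N}$ to $\kappa/N$.

## V. Examples

### A. Symmetric and Grouped Constraints

Suppose first that $C$ is invariant under permutations of the agents. Give every agent the same components, namely a $\beta$-net in the supremum norm of the $1$-Lipschitz functions that vanish at $0$.

If $\|\sigma(x)-\sigma(y)\|_\infty\le\beta$, then the empirical distributions of $x$ and $y$ are within $3\beta$ in the Wasserstein-1 distance. Some permutation $y'$ of $y$ therefore has $\|x-y'\|^2\le3\beta$. Thus $\kappa(\alpha,\alpha^2/3)$ is bounded independently of $N$. Every symmetric convex constraint can be enforced with $\epsilon=O(1/N)$, however nonlinear it is.

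Next take $n=1$, divide the agents into $2k$ equal groups, and pair the groups. Require the two groups in each pair to have equal mean states. The $2^k$ signed sums of the imbalances control $d(x)^2$, since an imbalance can be removed by scaling down the group with the larger mean. This gives $\kappa(\alpha,\alpha^2)\le(k+1)\ln2$.

For a lower bound, draw $x$ and $y$ independently on each pair. In $y$, the two groups take the values $(0,0)$ or $(1,1)$ with equal probability. In $x$, they take $(0,1)$ or $(1,0)$. Then $y\in C$ and $d(x)=1/2$, while each agent has the same marginal law in $x$ and $y$.

Any one component of an aggregate differs between $x$ and $y$ by more than $\beta$ with probability at most $2e^{-\beta^2k/2}$. Hence $\kappa(\alpha,\beta)\ge\beta^2k/2$ for $\alpha<1/2$. For $\ln N\ll k\ll N$ and small fixed accuracy, the optimal budgets are therefore of order $k/N$ and $\sqrt{k/N}$.

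### B. Linear Equality Constraints

Let $n=1$ and $o=(\frac12,\dots,\frac12)$. Let $C=X\cap(o+V)$ for a subspace $V\subset\mathbb R^N$ with orthogonal projector $P$. The numbers $P_{ii}$ are the leverage scores of $V$. Put
$$\ell=\frac1N\sum_iP_{ii}(1-P_{ii})=\frac1N\sum_{i\ne j}P_{ij}^2 .$$

**Theorem 4.** A sequence of such constraints satisfies the equivalent conditions of Theorem 3 if and only if $\ell\to0$.

*Proof:* We show that $w(C)\to0$ if and only if $\ell\to0$. Write $\operatorname{clip}$ for the projection onto $X$.

**Necessity.** A uniformly random subset shows that some $B$ has $\frac1N\sum_{i\in B,\,j\notin B}P_{ij}^2\ge\ell/4$. For small $t>0$, put
$$\zeta=(P\xi_B)_{I\setminus B},\qquad z=\operatorname{clip}(o+t\zeta),\qquad y=o+tP\zeta .$$
Then $z_B=o_B$ and $\mathbb E\langle\xi_B,y\rangle\ge t\ell/4$. Since $C\subset o+V$, we have $\Pi(o+t\zeta)=\Pi y$. Consequently
$$\|\Pi z-y\|\le\|z-o-t\zeta\|+d(y).$$

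The entries of $\zeta$ and $P\zeta$ are centered Gaussians of variance at most $1$. The first term therefore has second moment at most $t^2\,\mathbb E[\xi_1^2;\,|\xi_1|>1/(2t)]$.

For the second term we use an argument from [23]. Let $p=\mathbb P(|\xi_1|>1/(2t))$. Šidák's inequality [22] states that a centered Gaussian vector lies in a centered box with probability at least the product of the marginal probabilities. Hence $\mathbb P(d(y)=0)\ge(1-p)^N$.

The function $d(y)$ is $(t/\sqrt N)$-Lipschitz in $\xi$ for the ordinary Euclidean norm. Gaussian concentration [21] therefore gives
$$\mathbb P(d(y)=0)\le e^{-N(\mathbb Ed(y))^2/(2t^2)},\qquad\operatorname{Var}d(y)\le t^2/N.$$
It follows that $\mathbb Ed(y)^2\le t^2(-2\ln(1-p)+1/N)$. By the Cauchy–Schwarz inequality,
$$w(C)\ge\mathbb E\langle\xi_B,\Pi z\rangle\ge t\big(\ell/4-c(t)-N^{-1/2}\big),$$
where $c(t)$ depends only on $t$ and tends to $0$ with $t$. Thus $w(C)\to0$ forces $\ell\to0$.

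**Sufficiency.** Fix $B$ and $z_B=a$. Split $B$ into $B_0=\{i\in B:P_{ii}\le\frac12\}$ and $B_1=B\setminus B_0$, and let $R=\mathrm{Id}-P$. Then
$$\mathbb E\|P\xi_{B_0}\|^2\le2\ell,\qquad\mathbb E\|R\xi_{B_1}\|^2\le2\ell .$$
Since $\Pi z-o\in V$, the set $B_0$ contributes at most $\sqrt{2\ell}$ to the width.

For $B_1$, Lagrange multipliers give $\Pi z=\operatorname{clip}(z-\lambda)$ for some $\lambda\in V^\perp$. Hence $\sum_i\lambda_i((\Pi z)_i-\frac12)=0$. A term of this sum with $|\lambda_i|>1$ equals $-|\lambda_i|/2$, and every other term is at most $1/2$. Therefore $\sum_{|\lambda_i|>1}|\lambda_i|\le N$.

Fix an integer $M\ge3$ and let $N\ge M$. Write $\lambda=\lambda'+\lambda''$, where $\|\lambda'\|\le M$ and $\lambda''$ has at most $k=\lfloor N/M\rfloor$ nonzero entries. Then $\lambda=R\lambda'+R\lambda''$.

The vectors $(R\lambda')_{B_1}$ form a set of normalized width at most $M\sqrt{2\ell}$. By Sudakov's inequality, this set has a $1/M$-net of size at most $\exp(KNM^4\ell)$.

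Fix a net point $c$ and a set of size $k$ containing the support of $\lambda''$. There are at most $(eM)^{N/M}$ choices of this set. Round the entries of $\operatorname{clip}(a-c-R\lambda'')$ on $B_1$ down to multiples of $1/M$. The result is determined by which of at most $NM$ affine functions of $k$ variables are nonnegative. The standard bound for hyperplane arrangements allows at most $(eNM/k)^k\le(eM^2)^{N/M}$ patterns.

The vectors $(\Pi z)_{B_1}$ thus have a $2/M$-net in the cube with logarithmic size at most $KN(M^4\ell+M^{-1}\ln M)$. We conclude that
$$w(C)\le\sqrt{2\ell}+\frac2M+K\sqrt{M^4\ell+\frac{\ln M}M}.$$
Let $N\to\infty$ and then $M\to\infty$. ∎

For example, let the agents be the edges of a graph, let $x_e-\frac12$ be the flow on edge $e$, and impose conservation of flow at every node. Then $1-P_{ee}$ is the effective resistance across $e$. Flow conservation can therefore be enforced with vanishing pure budget exactly when almost all effective resistances approach $0$ or $1$.

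This holds whenever the average degree diverges, because the resistances sum to less than the number of nodes. It fails on square grids, where almost all resistances approach $1/2$.

### C. A Trusted Cloud with $(\epsilon,\delta)$-Privacy

Theorem 3 covers three of the four combinations of a trusted or untrusted cloud with pure or approximate privacy. The fourth combination is strictly more powerful.

**Theorem 5.** For $n=1$ and all large $N$, there are polytopes $C_N$ with the following two properties.

(a) The widths $w(C_N)$ are bounded away from $0$.

(b) For all $\alpha,\epsilon,\delta\in(0,1)$, an $\alpha$-accurate, $(\epsilon,\delta)$-jointly private mechanism exists whenever $N\epsilon\ge K(\alpha^{-16}+\ln(1/\delta))$.

*Proof:* Write $\tilde x=2x-\mathbf 1$, and fix $B$ with $|B|=\lfloor N/1000\rfloor$. Extend each sign pattern on $B$ at random to a word $c\in\{\pm1\}^N$. By Hoeffding's inequality and a union bound, the extensions can be chosen so that $\langle c,c'\rangle\le0.1$ for distinct words. Then

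$$\langle\tilde x,c\rangle+\langle\tilde x,c'\rangle\le1+\langle c,c'\rangle\le1.1\qquad\text{for all }x\in X.\tag{6}$$

Let $C_N=\{x\in X:\langle\tilde x,c\rangle\le0.9\text{ for every word }c\}$.

(a) Let $\tilde z$ equal $0$ on $B$ and $c$ elsewhere. Its projection onto the half-space of $c$ is $\tilde z-\mu c$, where $\mu=0.1-|B|/N\ge0.099$. This point lies in $[-1,1]^N$ and is feasible by (6). Hence $(\Pi z)_B=o_B-\mu c_B/2$. Since $c_B$ is an arbitrary sign pattern,
$$w(C_N)\ge\frac{\mu|B|}{2N}\,\mathbb E|\xi_1|.$$

(b) We use propose-test-release [24]. Let $u_i$ minimize $f_i$ on $Q$, and put $\rho=\max_c\langle\tilde u,c\rangle$. One agent changes $\rho$ by at most $2/N$. Add Laplace noise of scale $4/(N\epsilon)$ to $\rho$. If the result exceeds $0.75$, publish a maximizing word $c$. Otherwise publish nothing, and let each agent output $u_i$.

Consider two inputs that differ in one agent. If either has $\rho>0.6$, then by (6) both have the same unique maximizer, and the announcement is $\epsilon/2$-private. If neither does, each publishes a word with probability at most $e^{-0.15N\epsilon/4}\le\delta$. The announcement is therefore $(\epsilon/2,\delta)$-private.

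If $c$ is published, run Algorithm 1 with budget $\epsilon/2$ on the slab
$$C^c=\{x\in X:0.6\le\langle\tilde x,c\rangle\le0.9\},$$
which is contained in $C_N$ by (6). All the broadcasts together are $(\epsilon,\delta)$-private, so the mechanism is $(\epsilon,\delta)$-jointly private.

Except with probability $e^{-0.15N\epsilon/4}\le\alpha/2$, one of two cases occurs.

- Nothing is published and $\rho\le0.9$. Then $u$ is optimal.
- The word $c$ is published and $\rho\ge0.6$. Then $C^c$ contains an optimum. This is $u$ itself if $\rho\le0.9$. Otherwise it is the point where the segment from $u$ to an optimum crosses the level $0.9$.

The single average $\langle x,c\rangle$ is a $(14\beta,\beta)$-aggregate for $C^c$, as one sees by moving $\tilde x$ toward $0.75c$. Theorem 1, with $\beta$ a small constant times $\alpha^4$, gives accuracy $\alpha/2$ on the slab. Both errors are at most $1$ on the exceptional event, so the mechanism is $\alpha$-accurate. ∎

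For these polytopes, $\epsilon=O(\ln N/N)$ suffices with a trusted cloud and $\delta=1/(4N^3)$. If we either set $\delta=0$ or stop trusting the cloud, Theorem 2 shows that $\epsilon$ must stay bounded away from zero at a small fixed accuracy.

## VI. Conclusion

A convex constraint on a large network can be enforced with vanishing error and vanishing pure privacy budget exactly when it is approximately aggregative, or equivalently when its interaction width vanishes. Its aggregation entropy determines the optimal budget with and without a trusted cloud, in the sense of Theorem 3.

Several questions remain. The exponents of the accuracy are not optimized, and the local algorithm has constants exponential in the per-agent dimension $n$. We have not addressed how to find an aggregate efficiently from a description of $g$. Theorem 5 shows that a trusted cloud with $\delta>0$ requires a different characterization, which we have not found.

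## References

[1] M. T. Hale and M. Egerstedt, "Cloud-enabled differentially private multi-agent optimization with constraints," arXiv:1507.04371.

[2] M. T. Hale and M. Egerstedt, "Approximately truthful multi-agent optimization using cloud-enforced joint differential privacy," arXiv:1509.08161.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[4] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, 2018.

[5] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," *ITCS*, 2014.

[6] J. Hsu, Z. Huang, A. Roth, and Z. S. Wu, "Jointly private convex programming," *SODA*, 2016.

[7] Z. Huang and X. Zhu, "Near optimal jointly private packing algorithms via dual multiplicative weight update," *SODA*, 2018.

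[8] R. Cummings, M. Kearns, A. Roth, and Z. S. Wu, "Privacy and truthful equilibrium selection for aggregative games," *WINE*, 2015.

[9] J. Yang, X. Zhou, M. Mushsharat, and S. Ren, "Online allocation with differential privacy," arXiv:2611.17554.

[10] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," *ITCS*, 2016.

[11] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, and J. Ullman, "Privacy in metalearning and multitask learning: Modeling and separations," arXiv:2412.12374.

[12] M. Hardt and G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[13] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[14] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

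[15] F. Brandão and A. Harrow, "Quantum de Finetti theorems under local measurements with applications," *STOC*, 2013.

[16] J. Duchi, M. Jordan, and M. Wainwright, "Local privacy and statistical minimax rates," *FOCS*, 2013.

[17] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, 2016.

[18] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, 2018.

[19] T. Austin, "The structure of low-complexity Gibbs measures on product spaces," *Ann. Probab.*, 2019.

[20] W. Leontief, "Introduction to a theory of the internal structure of functional relationships," *Econometrica*, 1947.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[22] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, 1967.

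[23] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, 2017.

[24] C. Dwork and J. Lei, "Differential privacy and robust statistics," *STOC*, 2009.
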